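# What Is a Private Federation Worth? The Spectrum of Mutual Benefits in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-sensitive clients join federated learning (FL) only if it beats training alone. Tsoy et al. (2024) showed that enough clients make this possible, assuming that the error vanishes as the federation grows. We determine what the error actually converges to, over all interactive differentially private protocols without a trusted party. For every bounded loss, unlimited private collaboration is equivalent, up to one record, to giving finite advice to a client that trains alone. For median estimation, no number of clients makes collaboration beneficial. For agnostic classification with $n$ records per client, we give a formula for the limiting error of every VC class, tight up to a factor $\log n$. We then find all the rates it can take. Up to logarithms, the error is zero, or is $1/n$, or lies between $n^{-3/4}$ and $n^{-1/2}$. Every exponent in $[1/2,3/4]$ occurs in VC dimension at most four.

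## 1 INTRODUCTION

A data owner who considers federated learning always has an alternative. It can train on its own records and disclose nothing. A protocol is acceptable only if its accuracy gain over this baseline pays for the privacy it consumes. Tsoy et al. (2024) call a protocol *mutually beneficial* when this holds for every client.

Their most general result says that large federations admit such protocols, for arbitrary continuous preferences. It assumes that, at a fixed level of privacy, the error tends to zero as the number of clients grows. This is true for their noisy averages. It is unclear for other tasks, since some simple classifiers cannot be learned privately from any amount of data (Alon et al., 2019b).

Such impossibility results do not settle the matter either. They concern a published model, whereas a client keeps its final model and may fit it to its own records without noise. A federation could therefore help even when no accurate private global model exists. So how much can arbitrarily many privacy-sensitive partners add to the data that a client already has?

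**Contributions** We first show that unlimited private collaboration has the same power as finite advice (Theorem 4.2). This replaces the vanishing-error assumption by a necessary condition and a sufficient condition for strict mutual benefit, which differ by one record. The necessary condition fails for the median (Theorem 4.4).

Our main results concern agnostic classification. We introduce the *description radius* $r(n)$ of a class, a quantity that involves neither privacy nor noisy labels. For every VC class, the limiting error is $\sqrt{r(n)/n}$ up to a logarithm (Theorem 5.2). An unlimited private federation is thus worth about $1/r(n)$ clients who pool their raw data.

We then determine which rates are possible (Theorems 5.3 and 5.4). The table omits constants and logarithms.

| Class | Limiting error | Equivalent number of pooling clients |
|---|---|---|
| Learnable with pure differential privacy | $0$ | unbounded |
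| Any other class of finite Littlestone dimension | $n^{-1}$ | $n$ |
| Infinite Littlestone dimension | between $n^{-3/4}$ and $n^{-1/2}$ | between $1$ and $\sqrt n$ |

Every exponent in the last row is attained, so the set of possible exponents is exactly

$$[1/2,\,3/4]\ \cup\ \{1\}\ \cup\ \{\infty\}.$$

In particular, there is a class of VC dimension two for which any number of private partners is worth only a constant number of non-private ones.

## 2 RELATED WORK

**Privacy-Related Incentives in FL** Tsoy et al. (2024) derive conditions for mutual benefit when clients add Gaussian noise to means or gradients. Bassily et al. (2026) study coalitions whose members choose their own privacy levels. Haghifam et al. (2026) ask how parties can privately decide whether to combine their data. Minimax bounds for private federated estimation are also available (e.g., Auddy et al., 2026). In contrast, we fix the local sample size, let the federation grow, and optimize over all protocols for an arbitrary class.

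**Private Learnability** Learnability under pure differential privacy (DP) is characterized by probabilistic representations (Beimel et al., 2019), or equivalently by one-way communication (Feldman and Xiao, 2015). Under approximate DP it is characterized by the Littlestone dimension (Alon et al., 2019b; Bun et al., 2020). Our description schemes extend probabilistic representations by giving the decoder an unlabeled sample. Theorem 4.2 is in the spirit of these works and of the link between two-party privacy and communication in McGregor et al. (2010).

**Private Learning with Other Data** The closest result is by Alon et al. (2019a), who build on Beimel et al. (2016). A trusted curator with $n$ public examples and unlimited private ones learns any VC class to error $\tilde O(1/n)$. Under pure DP, the optimal error is either zero or $\tilde\Theta(1/n)$. In our setting, the $n$ local records must also be hidden from the helpers, and this dichotomy becomes a continuum with two gaps. Beimel et al. (2020) combine a small curator with local randomizers. Aliakbarpour et al. (2024) separate public from personalized outputs on specific tasks, with a trusted curator.

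**Techniques** We take the use of Ramsey's theorem from Alon et al. (2019b) and a padding argument from Alon et al. (2019a). Lemma B.1 is a finite form of the stability of Hilbert space (Krivine and Maurey, 1981). Our construction uses the inner product as a two-source extractor (Chor and Goldreich, 1988).

## 3 GENERAL FRAMEWORK

### 3.1 Learning Problems and Protocols

Each of $N$ clients holds a dataset $D_i$ of $n$ independent records from a common unknown distribution $P$. To avoid measurability questions, the record space is countable and $P$ ranges over all finitely supported distributions.

A *learning problem* assigns to each model $w$ a risk $R_P(w)\in[0,1]$ and specifies a benchmark $R_P^*$, which is zero for at least one $P$. The problem is *given by a loss* if $R_P(w)=\mathbb E_{z\sim P}\,\ell(w,z)$ with $\ell\in[0,1]$.

In a *protocol*, the clients and a server exchange messages for finitely many rounds, using private and public coins. The *transcript* $T$ consists of all messages and public coins. Client $i$ then computes a model $\hat w_i$ from $T$, $D_i$ and its own coins. This model is not published.

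### 3.2 Clients' Evaluations

**Accuracy Loss** Clients use the worst-case expected excess risk,

$$\mathrm{err}_i=\sup_P\big(\mathbb E R_P(\hat w_i)-R_P^*\big).$$

Its optimal value without communication is denoted by $\mathrm{err}^0(n)$.

**Privacy Loss** Fix $\delta\ge0$. Then $\mathrm{leak}_i$ is the least $\varepsilon$ such that

$$\Pr(T\in E\mid D)\le e^\varepsilon\Pr(T\in E\mid D')+\delta$$

for all events $E$ and all inputs $D,D'$ that differ in one record of client $i$. We only consider protocols with finite leaks. The transcript is what the server and the other clients see together, so no party is trusted.

As $N$ grows we require $\delta=o(1/N)$, for example $\delta=(Nn)^{-2}$. Some restriction is needed. If $\delta$ were fixed, publishing each record with probability $\delta$ would supply unlimited raw data at $\varepsilon=0$.

### 3.3 Clients' Utilities and Rationality

Following Tsoy et al. (2024), client $i$ has a utility $u_i(\mathrm{err},\mathrm{leak})$. We assume that it is continuous, strictly decreasing in both arguments, and drawn from a fixed finite set. An example is $-\mathrm{leak}^2-\lambda_i\,\mathrm{err}^2$.

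**Definition 3.1.** A protocol is *mutually beneficial* if $u_i(\mathrm{err}_i,\mathrm{leak}_i)\ge u_i(\mathrm{err}^0(n),0)$ for all $i$. It is *strictly* so if all these inequalities are strict.

The *limiting error* $\mathrm{err}^\infty(n)$ is the infimum of $\max_i\mathrm{err}_i$ over all $N$ and all protocols with $\delta=0$.

## 4 FEASIBILITY OF COLLABORATION

### 4.1 Limit Results for General Utility

Consider a client that trains alone, with an adviser who knows $P$. They share random coins. The adviser does not see the client's records and sends one of $K$ messages. The number $K$ can be arbitrarily large, but cannot depend on $P$.

**Definition 4.1.** For a learner $A$ that uses $n$ records, let $\mathcal E_P(A)=\mathbb E_{D\sim P^n}R_P(A(D))-R_P^*$. The *advised error* is

$$\mathrm{adv}(n)=\inf_{K<\infty}\ \inf_{(A_1,\dots,A_K)}\ \sup_P\ \mathbb E\min_{k\le K}\mathcal E_P(A_k),$$

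where $(A_1,\dots,A_K)$ is a random list of learners and the expectation is over this list.

**Theorem 4.2** (Proof in B.1).

(a) *In any learning problem, every protocol whose leaks are at most $\varepsilon$ satisfies, for every client,*

$$\mathrm{err}_i\ge\mathrm{adv}(n)-Nne^{n\varepsilon}\delta.$$

(b) *Suppose that the problem is given by a loss, and let $\varepsilon,\eta>0$. For all large $N$ there is a protocol with $\delta=0$, $\mathrm{leak}_i\le\varepsilon$ and $\mathrm{err}_i\le\mathrm{adv}(n-1)+\eta$ for all $i$. It has one round, in which each client sends one number.*

For problems given by a loss, it follows that

$$\mathrm{adv}(n)\le\mathrm{err}^\infty(n)\le\mathrm{adv}(n-1).\tag{1}$$

So in a large federation, interaction, a larger $\varepsilon$ and $\delta=o(1/N)$ are together worth at most one local record. All our bounds on $\mathrm{err}^\infty$ go through (1) and share this robustness.

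**Corollary 4.3** (Proof in B.1). *If the problem is given by a loss and $\mathrm{adv}(n-1)<\mathrm{err}^0(n)$, then strictly mutually beneficial protocols exist for all large $N$. If $\mathrm{adv}(n)=\mathrm{err}^0(n)$ and $\delta=0$, then no protocol strictly benefits any client, for any $N$.*

### 4.2 Infeasibility of Median Estimation

**Setup** Records are integers, models are real numbers, and the benchmark is zero. The risk of $w$ is its rank error, the distance from $1/2$ to the interval $[P(z<w),P(z\le w)]$.

**Theorem 4.4** (Proof in B.3). *For median estimation with odd $n$, we have $\mathrm{adv}(n)=\mathrm{err}^0(n)$. Hence, for $\delta=0$, no protocol improves on the local sample median, whatever the number of clients and their privacy budgets.*

Pooling raw data would drive this error to zero. Yet every client that leaks anything is strictly worse off than it would be alone. For the mean, large federations are always beneficial (Tsoy et al., 2024).

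## 5 OPTIMAL PROTOCOLS FOR ACCURACY

**Setup** Let $\mathcal H$ be a class of binary classifiers on $\mathcal X$, with finite VC dimension and at least two members. We identify classifiers with subsets of $\mathcal X$. The loss is the zero-one loss, the benchmark is the best risk in $\mathcal H$, and clients may output any classifier. Constants in this section may depend on $\mathcal H$, and $n$ is sufficiently large. Local training gives $\mathrm{err}^0(n)=\Theta(n^{-1/2})$.

### 5.1 A Formula for the Limiting Error

Suppose that the adviser knows a classifier $h$ and wants to point it out to a client that holds only unlabeled data.

**Definition 5.1.** A *description scheme* with $n$ samples is a random list of decoders $\psi_1,\dots,\psi_K$, of fixed finite length. Each decoder maps $n$ unlabeled points to a classifier, possibly at random. The scheme has *radius* $\rho$ with *confidence* $c$ if, for every $h\in\mathcal H$ and every $P$ on $\mathcal X$,

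$$\mathbb E\max_{k\le K}\ \Pr_{S\sim P^n}\big[P(\psi_k(S)\,\triangle\,h)\le\rho\big]\ge c.$$

The *description radius* $r(n)$ is the infimum of the radii attainable with confidence $9/10$.

**Theorem 5.2** (Proof in B.4). *For every VC class,*

$$c\sqrt{\frac{r(n)}n}\ \le\ \mathrm{adv}(n)\ \le\ \mathrm{err}^\infty(n)\ \le\ \mathrm{adv}(n-1)\ \le\ C\log n\,\sqrt{\frac{r(n)}n}.$$

The upper bound divides the work. The federation locates the best classifier to within about $r(n)$, and the client fine-tunes inside this ball using its own labels. The lower bound shows that no other use of the federation does substantially better.

For the utility $-\mathrm{leak}^2-\lambda\,\mathrm{err}^2$, the best value in a large federation is therefore $-\lambda r(n)/n$ up to logarithms. Training alone gives $-\Theta(\lambda/n)$.

### 5.2 Three Regimes

**Theorem 5.3** (Proof in B.5). *Every VC class falls into exactly one of the following cases.*

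1. *It is learnable with pure DP. Then $\mathrm{err}^\infty(n)=0$.*
2. *It is not, and its Littlestone dimension is finite. Then $c/n\le\mathrm{err}^\infty(n)\le C(\log n)/n$.*
3. *Its Littlestone dimension is infinite. Then $cn^{-3/4}\le\mathrm{err}^\infty(n)\le Cn^{-1/2}$.*

The vanishing-error assumption can therefore be met only in the first case. The second case contains the lines in the planes $\mathbb F_p^2$, taken over all primes $p$ (Feldman and Xiao, 2015). There the assumption fails, but Corollary 4.3 still gives strict mutual benefit.

### 5.3 Every Remaining Exponent Occurs

One might expect the third case to contain only a few rates. We construct classes showing that it contains a continuum.

**Routes** Fix an integer $L$ and a prime $q$, and let $\Sigma=\mathbb F_q^4$. A *route* is a pair $\gamma=(a,b)\in\Sigma^L\times\Sigma^L$. Its *node* and its *height* at layer $s\in[L]$ are

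$$\gamma_s=(s,\,b_1,\dots,b_s,\,a_{s+1},\dots,a_L),\qquad w_\gamma(s)=\sum_{l\le s}[\langle a_l,b_l\rangle].$$

Here $[\cdot]\in\{0,\dots,q-1\}$ is the integer representative, and the sum is taken in $\mathbb Z$. Routes are the paths of a butterfly network. A *point* is a pair of a node and an integer. The point $(\gamma_s,z)$ lies on $\gamma$ with *offset* $z-w_\gamma(s)$.

**Combs** For a prime $p$, let $C_{p,\tau}=\{0,p,\dots,(\tau-1)p\}$ and $C_{p,\infty}=p\mathbb Z$. For $z_0\in\mathbb Z$, the classifier $h_{\gamma,z_0}$ accepts the points on $\gamma$ whose offset lies in $z_0+C_{p,\tau}$.

Given a set $\mathcal A$ of pairs $(p,\tau)$, let $\mathcal H_{\mathcal A}$ consist of all these classifiers, over all $L$, $q$ and $(p,\tau)\in\mathcal A$. Each choice of $(L,q,p,\tau)$ has its own copy of the points, which we call a *component*.

**Theorem 5.4** (Proof in B.6). *Every class $\mathcal H_{\mathcal A}$ has VC dimension at most four.*

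(a) *For $\alpha\ge0$, let $\mathcal A=\{(p,\lceil p^\alpha\rceil):p\text{ prime}\}$ and $\theta=\frac12+\frac1{4(1+\alpha)}$. Then*

$$c\,n^{-\theta}\le\mathrm{err}^\infty(n)\le C(\log n)^{5/4}\,n^{-\theta}.$$

(b) *For $\mathcal A=\{(2,\infty)\}$, the VC dimension is at most two and $\mathrm{err}^\infty(n)=\Theta(n^{-1/2})$.*

As $\alpha$ varies, $\theta$ takes every value in $(1/2,3/4]$. Together with part (b) and Theorem 5.3, this gives the set of exponents stated in the introduction.

The construction works as follows. A sample reveals the differences between its offsets. Their origin, however, is scrambled at each layer by the inner product of a digit being erased and a digit being written. No finite advice can restore it. If the offsets are spread smoothly over a window of length about $\sqrt n$, the sample cannot detect a shift by one either. Such a shift moves every tooth of the comb in the window, and these teeth have mass about $\min(\tau/\sqrt n,\,1/p)$. Primality of $p$ ensures that no other distribution is substantially harder.

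## 6 DISCUSSION

We determined, up to a logarithm, how much a client can gain from unlimited private collaboration on any VC class, and we found all exponents that this gain can have. Exponents below one are caused by distrust. A trusted server could build a cover from each client's points (Alon et al., 2019a) and select from it by the exponential mechanism with budget $\varepsilon/N$. This gives error $\tilde O(1/n)$ for every VC class.

Our results describe a limit. The protocols may need very many clients, and the lower bounds use infinite domains. For finite subdomains they say that no number of clients beats the stated error uniformly in the size of the subdomain.

**Future work** It would be useful to know how fast the limit is approached, and to read $r(n)$ off a combinatorial dimension in the third regime. We also do not know whether some binary classification problem has exactly zero gain, as the median does.

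# Supplementary Material

Appendix A states the known results that we use. Appendix B contains all proofs.

## A BACKGROUND

**Fact A.1** (Product structure). Given the datasets, the transcript has a density $\prod_jf_j(t,D_j)$ with respect to a fixed measure. Given $(T,D_i)$, the output of client $i$ is independent of the other datasets. Both statements follow from the chain rule by grouping factors according to the speaker.

**Fact A.2** (Group privacy). If $\mathrm{leak}_j\le\varepsilon$, then replacing all of $D_j$ satisfies the DP inequality with parameters $(n\varepsilon,\,ne^{n\varepsilon}\delta)$.

**Fact A.3** (Relative deviations; Boucheron et al., 2005, Section 5). Let $Q$ be the empirical measure of $m\ge2$ samples from $P$. With probability at least $1-1/m$, all sets $E$ in a family of VC dimension $d$ satisfy

$$|Q(E)-P(E)|\le C_d\Big(\sqrt{P(E)\log m/m}+\log m/m\Big).$$

Boolean combinations of boundedly many sets from VC families again form a VC family.

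**Fact A.4** (Beimel et al., 2019). A class is PAC learnable with pure DP if and only if it has a finite probabilistic representation at every accuracy. In our notation, this condition is $r(0)=0$.

**Fact A.5** (Shelah; see Alon et al., 2019b). If $\mathcal H$ has infinite Littlestone dimension, then for every $L$ there are $x_1,\dots,x_L$ and $h_0,\dots,h_L\in\mathcal H$ with $h_t(x_s)=\mathbf 1[s>t]$.

**Fact A.6** (Global stability; Bun et al., 2020). If $\mathcal H$ has finite Littlestone dimension, there are $C_0,\eta_0>0$ with the following property. For each $\rho\in(0,1]$ there is a learner $G$ that uses at most $C_0/\rho$ examples. For every realizable distribution, some classifier of error at most $\rho$ is output by $G$ with probability at least $\eta_0$.

**Fact A.7** (Hilbert's inequality). If $y_1,\dots,y_R$ and $y'_1,\dots,y'_R$ lie in the unit ball of a Hilbert space, then

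$$\Big|\sum_{i\ne j}\frac{\langle y_i,y'_j\rangle}{j-i}\Big|\le\pi R.$$

**Hashing** The public coins can assign independent uniform values in $[B]$ to all objects. Suppose that the adviser's object lies in a list of size $m$, which the decoder computes without using these values. Then its hash value identifies it, except with probability $m/B$.

## B PROOFS

### B.1 Proof of Theorem 4.2 and Corollary 4.3

**Part (a).** Take $i=1$, put $\Lambda=e^{n\varepsilon}$, and fix any dataset $D^\circ$. Let $\nu$ be the law of $T$ when every client holds $D^\circ$, and define

$$g_j(t,D)=\min\{f_j(t,D)/f_j(t,D^\circ),\ \Lambda\}.$$

The measure $\prod_jg_j(t,D_j)\,\nu(dt)$ has density $\prod_j\min\{f_j(t,D_j),\Lambda f_j(t,D^\circ)\}$, so it is dominated by the law of $T$. By Fact A.2, the missing mass is at most

$$\sum_j\int\big(f_j(t,D_j)-\Lambda f_j(t,D^\circ)\big)_+\prod_{l\ne j}f_l(t,D_l)\ \le\ Nn\Lambda\delta.$$

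We simulate this measure with advice. The public coins are $t_1,\dots,t_M$, drawn independently from $\nu$. Put

$$W_P(t)=\prod_{j\ne1}\mathbb E_{D_j\sim P^n}\,g_j(t,D_j)\in[0,\Lambda^{N-1}].$$

The adviser sends the numbers $W_P(t_l)$, rounded down to multiples $W_l$ of $\eta$. There are finitely many such messages.

A client with data $D$ forms the weights $\omega_l=g_1(t_l,D)W_l/M$ and their sum $Z$. With probability $\omega_l/\max(Z,1)$, it applies client 1's output rule to $(t_l,D)$. With the remaining probability $(1-Z)_+$, it outputs any model.

By domination, the first case contributes at most the protocol's expected risk. Given $D$, the variable $Z$ is an average of $M$ independent terms in $[0,\Lambda^N]$, with mean at least $1-Nn\Lambda\delta-\eta\Lambda$. The second case therefore contributes at most

$$Nn\Lambda\delta+\eta\Lambda+\Lambda^N/\sqrt M,$$

uniformly in $P$. Let $M\to\infty$ and $\eta\to0$.

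**Part (b).** The public coins select a list $A_1,\dots,A_K$ that attains $\mathrm{adv}(n-1)+\eta/2$. Divide the clients evenly into $K$ groups. A client in group $k$ trains $A_k$ on its first $n-1$ records. It publishes the loss on its last record plus Laplace noise of scale $1/\varepsilon$. This message is $\varepsilon$-DP.

Client $i$ averages the messages of each group, omitting its own. It runs the learner with the smallest average on its first $n-1$ records. This choice is independent of $D_i$. Given the list, each average is unbiased for the expected risk of its learner and has variance at most

$$v=\frac{1+2\varepsilon^{-2}}{\lfloor N/K\rfloor-1}.$$

The selection thus costs at most $2\sqrt{Kv}$ in expectation, which is below $\eta/2$ for large $N$.

**The corollary.** For the first claim, choose $\varepsilon,\eta>0$ so that $u(\mathrm{adv}(n-1)+\eta,\varepsilon)>u(\mathrm{err}^0(n),0)$ for each of the finitely many utilities. Then apply (b). The second claim follows from (a) and monotonicity. ∎

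### B.2 Two Lemmas on Advice

The *pattern* of a tuple of distinct numbers is the relative order of its entries. Two such tuples are *disjoint* if they share no entry. The first lemma says that inner products cannot detect how two tuples are interleaved.

**Lemma B.1.** *For all $m,J,M$ and $\eta>0$ there is an $L$ with the following property. Let $v_1,\dots,v_J$ map $[L]^m$ into the unit ball of a real Hilbert space. Then there is a set $W\subseteq[L]$ of size $M$ such that*

$$|\langle v_j(s),v_j(s')\rangle-\langle v_j(t),v_j(t')\rangle|\le\eta$$

*for every $j$ and all disjoint pairs $(s,s')$ and $(t,t')$ in $W$, provided that $s,t$ have the same pattern and $s',t'$ have the same pattern.*

*Proof.* Color each $2m$-element subset of $[L]$ by the values $\langle v_j(s),v_j(s')\rangle$, rounded to precision $\eta'$, over all $j$ and all arrangements of the subset into $(s,s')$. For large $L$, Ramsey's theorem gives a monochromatic set $W'$ of size $\max(M,2m+2R)$. On $W'$, each inner product is within $\eta'$ of a number determined by $j$ and the joint pattern of $(s,s')$.

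Take two joint patterns that differ by swapping an entry of $s$ with a neighboring entry of $s'$. Let $c$ and $c'$ be their numbers. Fix the other entries so that the relevant gap contains elements $x_1<x'_1<\dots<x_R<x'_R$ of $W'$. Let $y_i$ be $v_j(s)$ with its free entry set to $x_i$, and define $y'_i$ from $s'$ and $x'_i$ in the same way.

Then $\langle y_i,y'_l\rangle$ is within $\eta'$ of $c$ for $i<l$ and of $c'$ for $i>l$, or the reverse. Since $\sum_{i<l}1/(l-i)\ge R(\ln R-1)$, Fact A.7 gives

$$|c-c'|\le2\eta'+\frac\pi{\ln R-1}.$$

Any two interleavings are connected by at most $m^2$ such swaps. Take $\eta'$ small, $R$ large, and any $W\subseteq W'$ of size $M$. ∎

The second lemma concerns a chain. Let $U_0,\dots,U_n$ be independent and uniform on $(0,1]$, and let $Y=\mathbf 1[U_0>1/2]$. For a weight function $\omega$ with values in $[0,1]$, the *weighted error* of a prediction $\hat Y$ is $\mathbb E[\omega(U_0)\mathbf 1[\hat Y\ne Y]]$. Let $B_\omega$ be the least weighted error of a rule that sees only the rank of $U_0$.

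Given a set $W$ of size $M$, let $s_l$ be its $\lceil MU_l\rceil$-th smallest element. We regard $s_0$ as a test point and $s_1,\dots,s_n$ as the sample.

**Lemma B.2.** *Fix $n$, $K$ and $\eta>0$. For every sufficiently large even $M$ there is an $L$ with the following property. For any random list of $K$ prediction rules on $[L]^{n+1}$, there is a set $W$ of size $M$ on which the expected minimum of their weighted errors is at least $B_\omega-\eta$.*

*Proof.* Let $v_k(s)\in[0,1]$ be the probability that rule $k$ predicts 1. View it as a vector in $L^2$ of the public coins, and apply Lemma B.1 with $m=n+1$ and precision $\eta'$.

Write $\omega(U_0)(1-2Y)=\bar g+g$, where $\bar g$ is the conditional mean given the pattern of $U$. This mean depends only on the rank of $U_0$. The weighted error of rule $k$ is

$$\mathbb E[\omega Y]+\mathbb E_U[\bar g\,v_k]+\mathbb E_U[g\,v_k].$$

The first two terms sum to at least $\mathbb E[\omega Y]+\mathbb E\min(\bar g,0)=B_\omega$. The last term has squared $L^2$ norm

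$$\mathbb E\big[g(U)g(U')\langle v_k(s),v_k(s')\rangle\big],$$

where $U'$ is an independent copy of $U$. Except with probability $2m^2/M$, all $2m$ indices are distinct. The inner product is then within $\eta'$ of a function of the two patterns, which is bounded by one. Since $|g|\le2$ and $g$ has mean zero given the pattern, the squared norm is at most $4(\eta'+4m^2/M)$.

Hence $\mathbb E\max_k|\mathbb E_U[g\,v_k]|\le2\sqrt{K(\eta'+4m^2/M)}$, which can be made smaller than $\eta$. ∎

### B.3 Proof of Theorem 4.4

Let $V$ be the median of $U_1,\dots,U_n$. Generate the records by applying the quantile function of $P$ to these variables. The sample median $w$ then satisfies $P(z<w)\le V\le P(z\le w)$. Thus $\mathrm{err}^0(n)\le\mathbb E|V-1/2|$.

Conversely, turn an estimate $w$ into the prediction $\mathbf 1[s_0>w]$. If $P$ is uniform on $W$, this prediction has error

$$|P(z\le w)-1/2|\le R_P(w)+1/M.$$

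Lemma B.2 with $\omega=1$ gives $\mathrm{adv}(n)\ge B_1$.

Given that $U_0$ has rank $k$, its law is $\mathrm{Beta}(k,n+2-k)$. The best rank rule therefore predicts 1 exactly when $k>(n+2)/2$, that is, when $U_0>V$. Hence

$$\mathrm{adv}(n)\ge B_1=\mathbb E|V-1/2|\ge\mathrm{err}^0(n)\ge\mathrm{adv}(n).$$

The claim about protocols follows from Theorem 4.2(a). ∎

### B.4 Proof of Theorem 5.2

**Lemma B.3.** *Suppose that a scheme with $m\ge1$ samples has radius $\rho$ with confidence $2/3$.*

(i) *For every $t$, some scheme with $tm$ samples has radius $10\rho$ with confidence $1-e^{-t/120}$.*

(ii) *For $0\le n\le m$, we have $r(n)\le Cm\rho/(n+1)$, where $C$ is an absolute constant.*

*Proof.* (i) Run $t$ independent copies, each with its own advice, and take the pointwise majority. By Hoeffding's inequality, at least $0.6t$ copies succeed with the stated probability. In that case, at least $0.1t$ successful copies err wherever the majority errs. Such points have mass at most $10\rho$.

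(ii) By (i), some scheme with $m'=O(m)$ samples has radius $10\rho$ with confidence $0.95$. Fix a point $x^\circ$ and apply this scheme to

$$(1-\zeta)\delta_{x^\circ}+\zeta P,\qquad\zeta=\frac{n+1}{20m'}.$$

By Markov's inequality, $n$ samples from $P$ suffice to simulate its input, except with probability $0.05$. The radius under $P$ is $10\rho/\zeta$. ∎

If $r(0)=0$, then $r(n)=0$ for all $n$. The proof of (i) then gives schemes without samples whose radius and failure probability are arbitrarily small. Describing the best classifier gives $\mathrm{adv}(0)=0$, and the theorem holds.

Assume from now on that $r(0)>0$. Part (ii) gives

$$r(n)\ge c/n,\qquad r(n)\le C\,\frac mn\,r(m)\quad(1\le n\le m).\tag{2}$$

**Upper bound.** Let $h^*$ be optimal in $\mathcal H$. Split the $n-1$ records into two halves.

On the first half, describe $h^*$ using Lemma B.3(i) with $t=\lceil120\ln n\rceil$. By (2), with probability $1-1/n$ the client obtains $\hat h$ with

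$$P(\hat h\triangle h^*)\le\rho:=Cr(n)\log n.$$

Increasing $C$, we may assume that $\rho\ge(\log n)/n$.

Let $Q$ be the empirical measure of the second half. The client minimizes the empirical risk over the candidates $h\in\mathcal H$ with $Q(h\triangle\hat h)\le C'\rho$. Apply Fact A.3 to the sets $h\triangle\hat h$. For large $C'$, it shows that $h^*$ is a candidate and that every candidate has $P(h\triangle h^*)=O(\rho)$.

Apply Fact A.3 again, to the sets of records on which $h$ errs and $h^*$ does not, and to those on which the reverse holds. For candidates, these sets have mass $O(\rho)$. The excess risk is therefore

$$O\big(\sqrt{\rho\log n/n}\big)=O\big(\log n\sqrt{r(n)/n}\big).$$

The failure events add $O(1/n)$, which is absorbed by (2).

**Lower bound.** We show that a client who can describe $h$ can imitate its noisy labels, and can then use a learner to improve the description.

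Take a list of learners with advised error at most $e$, and an independent scheme with $n$ samples, radius $\rho=2r(n)$ and confidence $9/10$. Put

$$\beta=\min\Big\{\frac14,\ \frac1{30\sqrt{n\rho}}\Big\}.$$

For a classifier $f$, let $P_f$ draw $x\sim P$ and give it the label $f(x)$ with probability $1/2+\beta$, and the opposite label otherwise. For $h\in\mathcal H$, the excess risk of any $f$ under $P_h$ is $2\beta P(f\triangle h)$. By Markov's inequality, the advised learner for $P_h$ returns a classifier within $5e/\beta$ of $h$ with probability at least $0.9$.

Now build a scheme with $2n$ unlabeled samples. The adviser sends the description of $h$ and the learner's advice for $P_h$. The decoder obtains $\hat h$ from the first $n$ points. It labels the other $n$ points according to $P_{\hat h}$ and runs the learner on them.

With probability at least $0.9$, we have $P(\hat h\triangle h)\le\rho$. In that case

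$$\mathrm{KL}(P_{\hat h}^n\,\|\,P_h^n)\le n\rho\cdot2\beta\ln\frac{1+2\beta}{1-2\beta}\le16n\rho\beta^2,$$

so the total variation distance is below $0.1$ by Pinsker's inequality. The new scheme thus has radius $5e/\beta$ with confidence $0.7$.

Lemma B.3(ii) gives $r(n)\le Ce/\beta$. Therefore

$$e\ge c\min\{r(n),\sqrt{r(n)/n}\}\ge c'\sqrt{r(n)/n},$$

where the last step uses (2). The middle inequalities of the theorem are (1). ∎

### B.5 Proof of Theorem 5.3

The first case follows from Fact A.4 and Theorem 5.2. The lower bound in the second case follows from Fact A.4, (2) and Theorem 5.2. The upper bound in the third case is local training. Two estimates of $r(n)$ remain.

**Finite Littlestone dimension implies $r(n)=O(1/n)$.** Split the sample into $t=\lceil3/\eta_0\rceil$ blocks. Take the learner $G$ of Fact A.6 with $\rho=C_0/\lfloor n/t\rfloor$. The decoder runs $G$ on every block under every labeling, which gives a list of at most $t2^n$ classifiers.

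Let $f$ be the frequent classifier for $P$ labeled by $h$. One labeling of each block is the correct one, so the list contains $f$ except with probability $(1-\eta_0)^t<0.05$. The adviser sends a hash of $f$ with $20t2^n$ values. This gives radius $\rho=O(1/n)$ with confidence $0.9$.

**Infinite Littlestone dimension implies $r(n)\ge c/\sqrt n$.** Put $t=1/(4\sqrt n)$, and let $\omega$ be the indicator of $[1/2-t,1/2+t]$.

Given $U_0=u$, the rank of $U_0$ is $1+\mathrm{Bin}(n,u)$. For $u\in[1/2-t,1/2]$, the laws at $u$ and $u+t$ have KL divergence at most $16nt^2/3=1/3$. Their total variation distance is therefore below $1/2$, and the error probabilities of any rank rule at $u$ and $u+t$ sum to at least $1/2$. Hence $B_\omega\ge t/2$.

Now take a scheme of radius $\rho$ with confidence $9/10$. Apply Lemma B.2 to its decoders on the points of Fact A.5. Let $P$ be uniform on the points indexed by $W$, and let $h\in\mathcal H$ accept exactly their upper half. The weighted error is at most $\rho$ when decoding succeeds, and it is always at most $2t$. Thus $\rho+0.2t\ge t/2$, which gives $\rho\ge0.3t$.

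Theorem 5.2 turns these estimates into the stated bounds. The last estimate also shows that the first and third cases are disjoint. ∎

### B.6 Proof of Theorem 5.4

Suppose that two routes share nodes at layers $s\le s'$. Then they agree on $b_1,\dots,b_{s'}$ and on $a_{s+1},\dots,a_L$. This gives the following property.

> **(R)** The common nodes of two routes form an interval of layers. On the common points, the two offsets differ by a single constant.

**VC dimension.** Let $F$ be a finite set accepted by some classifier. Choose points of $F$ with the smallest and largest layer, and with the smallest and largest offset. By (R), any classifier that accepts these at most four points accepts all of $F$. So no five points are shattered. For the comb $2\mathbb Z$, the two extreme layers suffice.

Define a *slab* as the set of points on a route whose offset lies in a given interval, which may be empty or unbounded. The same argument shows that slabs have VC dimension at most four.

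The theorem follows from two lemmas, in which all constants are absolute.

**Lemma B.4.** *For each $(p,\tau)\in\mathcal A$, we have $r(n)\ge c\min\{\tau/\sqrt n,\,1/p\}$.*

*Proof.* Fix a scheme with $K$ decoders, radius $\rho$ and confidence $9/10$. Put $V=4\lceil\sqrt n\rceil$ and $m=n+1$. We work in a component $(L,q,p,\tau)$ with $L$ and $q$ large. Draw a uniform route $\gamma$ and an independent uniform $z_0\in[q]$.

*Step 1: the effects of a shift at separated layers are nearly orthogonal.* For $s\in[L]^m$ and $u\in\mathbb Z^m$, consider the points

$$x_l=(\gamma_{s_l},\ z_0+w_\gamma(s_l)+u_l),\qquad l=0,\dots,n.$$

Let $\Psi_k(s,u)\in[0,1]$ be the probability that $\psi_k(x_1,\dots,x_n)$ accepts $x_0$. It is a function of $\gamma$, $z_0$ and the public coins. For $u\in\{-V,\dots,V\}^m$, define

$$v_{k,u}(s)=\Psi_k(s,u)-\Psi_k(s,u+\mathbf 1).$$

This is a vector in the unit ball of $L^2$. We claim that

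$$|\langle v_{k,u}(s),v_{k,u}(s')\rangle|\le5/q\qquad\text{if }\max s<\min s'.\tag{3}$$

Let $t=\max s$. Condition on the coins and on all digits except $a=a_{t+1}$ and $b=b_{t+1}$. Nodes up to layer $t$ do not contain $b$, and later nodes do not contain $a$. Hence

$$v_{k,u}(s)=f(a,z_0)-f(a,z_0+1),\qquad v_{k,u}(s')=f'\big(b,\,z_0+[\langle a,b\rangle]\big),$$

for some functions with $0\le f\le1$ and $|f'|\le1$.

For any functions $F,F'$ bounded by one and any $y\in\mathbb F_q$,

$$\Big|\mathbb E_{a,b}\,F(a)F'(b)\big(\mathbf 1[\langle a,b\rangle=y]-1/q\big)\Big|\le q^{-2}.$$

To see this, expand the indicator in additive characters $\chi$. For each nontrivial $\chi$, the $q^4\times q^4$ matrix $\chi(\langle a,b\rangle)$ has operator norm $q^2$.

Summing over $y$, we may replace $[\langle a,b\rangle]$ by an independent uniform $y\in\{0,\dots,q-1\}$, at a cost of $1/q$. The function $\bar f(b,z)=\mathbb E_yf'(b,z+y)$ changes by at most $2/q$ when $z$ increases by one. Summation by parts gives

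$$\Big|\frac1q\sum_{z=1}^q\big(f(a,z)-f(a,z+1)\big)\bar f(b,z)\Big|\le\frac4q.$$

This proves (3).

*Step 2: all decoders are nearly shift invariant.* Apply Lemma B.1 to the $J=K(2V+1)^m$ maps $v_{k,u}$, with $M\ge2m$. The required $L$ does not depend on $q$. Any two patterns can be realized in $W$ with $\max s<\min s'$. By (3), every disjoint pair in $W$ therefore has inner product at most $\eta+5/q$ in absolute value.

For $s$ uniform on $W^m$, it follows that

$$\|\mathbb E_sv_{k,u}(s)\|^2\le\eta+5/q+2m^2/M.$$

Put $\Delta=\max_{k,u}|\mathbb E_sv_{k,u}(s)|$. Since $J$ is fixed, we can make $\mathbb E\Delta$ arbitrarily small.

*Step 3: shift-invariant decoders misplace the teeth.* Let $\mu(u)\propto(V-|u|)_+^2$ on $\mathbb Z$. The normalizing constant is $(2V^3+V)/3$. Hence $\mu(u)\ge1/(4V)$ for $|u|\le V/2$, and

$$\sum_u\big(\sqrt{\mu(u)}-\sqrt{\mu(u+1)}\big)^2\le3/V^2.$$

By subadditivity of the squared Hellinger distance, $\mu^n$ and its shift by $\mathbf 1$ are at total variation distance at most $\sqrt{3n}/V<1/2$.

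Let $P$ draw a point on $\gamma$ with layer uniform in $W$ and offset $z_0+u$, where $u\sim\mu$. Let $h=h_{\gamma,z_0}$. Write $\pi_k(u_0)$ for the probability that decoder $k$, given a sample from $P^n$, accepts a point with offset $z_0+u_0$ at a uniform layer of $W$.

Shifting all $m$ offsets by one costs at most $\Delta$. Shifting the $n$ sample offsets back costs at most $1/2$. So, for every $k$ and $|u_0|\le V$,

$$\big(1-\pi_k(u_0)\big)+\pi_k(u_0+1)\ge1/2-\Delta.\tag{4}$$

If $u_0\in C_{p,\tau}$, then $u_0+1\notin C_{p,\tau}$, and both terms on the left are error probabilities.

The comb has $\sigma=\min\{\tau,\lceil V/(2p)\rceil\}$ teeth in $[0,V/2)$. Give mass $1/(4V)$ to each of these teeth and to each of their successors, spread uniformly over the layers in $W$. This defines a measure dominated by $P$, of total mass $\sigma/(2V)$.

The error under this measure is at most $\rho$ when decoding succeeds, and it is always at most $\sigma/(2V)$. Inequality (4) holds for every $k$, so it also holds for the adviser's choice. Averaging over $\gamma$, $z_0$ and the coins gives

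$$\rho+\frac1{10}\cdot\frac\sigma{2V}\ \ge\ \frac\sigma{4V}\Big(\frac12-\mathbb E\Delta\Big).$$

Letting $\mathbb E\Delta\to0$ yields $\rho\ge3\sigma/(40V)$. ∎

**Lemma B.5.** *Let $\kappa=\sqrt{(\log n)/n}$. For large $n$,*

$$r(n)\le C\sup_{(p,\tau)\in\mathcal A}\min\{\tau\kappa,\ 1/p+\kappa\}.$$

*Proof.* Let $Q$ be the empirical measure. The adviser rounds all masses that it sends to multiples of $1/n$.

*Step 1: describing a slab.* Order the strings $b$ lexicographically, and order the strings $a$ lexicographically from the last digit. In both orders, list the components one after another.

A node determines an interval of compatible strings $b$ and an interval of compatible strings $a$. It lies on the route $(a,b)$ exactly when both strings belong to their intervals. The set $T_\gamma$ of all points on $\gamma$ is therefore an intersection of four sets $\{\phi_i\le t_i\}$. Here $\phi_1,\dots,\phi_4$ are fixed functions of the point, namely the left endpoints and the negated right endpoints.

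By Fact A.3, with probability $1-1/n$, the measures $Q$ and $P$ agree within $O(\kappa)$ on all Boolean combinations of at most five slabs or such sublevel sets. Assume this event.

Suppose that a target set is within $O(\kappa)$ of a member of a known nested family of these sets. Then its mass describes it. The decoder picks the member whose empirical mass is closest, and nesting ensures error $O(\kappa)$.

Four masses thus describe the four sublevel sets. The decoder picks a route $\hat\gamma$ for which $T_{\hat\gamma}$ is empirically closest to their decoded intersection. Then $P(T_{\hat\gamma}\triangle T_\gamma)=O(\kappa)$.

The slabs of $\hat\gamma$ whose interval is a lower half-line are nested. By (R), each such slab of $\gamma$ is within $O(\kappa)$ of one of them. Two more masses therefore describe the two ends of any slab $B$. The decoder obtains a slab $\hat B$ with

$$P(\hat B\triangle B)+Q(\hat B\triangle B)=O(\kappa).\tag{5}$$

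*Step 2: few teeth.* A classifier $h$ is a union of $\tau$ slabs. If $\tau\le1/\kappa$, describing each of them gives error $O(\tau\kappa)$, with advice of bounded length. For larger $\tau$ this error bound is trivial.

*Step 3: many teeth.* We show that error $O(1/p+\kappa)$ is always attainable. Put $\xi=P(h)$, and let $C_1$ be a large constant. If $\xi\le2/p+C_1\kappa$, the decoder is told to output the empty set. Assume the opposite.

Describe the smallest slab $B$ that contains $h$. Split it by offset modulo $p$ into classes $B_c$, $c\in\mathbb Z_p$, numbered so that $h=B_0$. By (5), $\hat B$ meets $B$, so the decoder knows the component and hence $p$. It splits $\hat B$ into classes $\hat B_c$ using the offsets of $\hat\gamma$.

By (R), there is an unknown $c^*$ such that $\hat B_{c^*+c}$ and $B_c$ agree on $\hat B\cap B$ for all $c$. For $E\subseteq\mathbb Z_p$, write $B_E$ and $\hat B_E$ for the corresponding unions of classes. Then (5) gives

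$$|Q(\hat B_{c^*+E})-Q(B_E)|=O(\kappa)\quad\text{for all }E.\tag{6}$$

It remains to identify $c^*$.

Call $d$ *heavy* if $P(B_d)>\xi/2$. There are fewer than $2/\xi\le\min(p,n)$ heavy classes. Let $d\ne0$ be heavy. Because $p$ is prime, the multiples of $d$ exhaust $\mathbb Z_p$. So there is a least $m_d\ge1$ such that $m_dd$ is not heavy, and $m_d\le n$. For $E_d=\{0,d,\dots,(m_d-1)d\}$, we get

$$P(B_{E_d})-P(B_{E_d+d})=\xi-P(B_{m_dd})\ge\xi/2.\tag{7}$$

The adviser sends $\xi$. For each heavy $d\ne0$, it also sends $m_d$, the mass $P(B_{E_d})$, and a hash of $d$ with $100n^3$ values. The length of this advice is bounded in terms of $n$ alone.

With probability $1-O(1/n)$, the measures $Q$ and $P$ agree within $O(\kappa)$ on all classes $B_c$ and on all sets $B_{E_d}$ and $B_{E_d+d}$. For the classes this is Fact A.3, since they are disjoint. For the other sets, of which there are at most $2n$, it is Hoeffding's inequality.

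For large $C_1$, every heavy class then contains a sample point in $\hat B$. So every heavy $d$ is one of the at most $n^2$ differences between observed classes. The hashes identify all of them, except with probability $1/100$.

The decoder outputs a class $\hat B_c$ that passes the tests

$$|Q(\hat B_c)-\xi|\le\xi/5,\qquad|Q(\hat B_{c+E_d})-P(B_{E_d})|\le\xi/5\quad\text{for all heavy }d\ne0.$$

By (6), $c^*$ passes. Suppose that $c^*+d$ passes the first test, with $d\ne0$. Then $d$ is heavy, and by (6) and (7) the candidate fails the test for $E_d$. The output is therefore $\hat B_{c^*}$, which is within $O(\kappa)$ of $h$ by (5).

The adviser indicates whether to use Step 2 or Step 3. The total failure probability is below $1/10$ for large $n$. ∎

**Conclusion.** For part (a), put $\zeta=1/(2+2\alpha)$, so that $\alpha\zeta-1/2=-\zeta$. Considering $p\ge n^\zeta$ and $p<n^\zeta$ separately gives, for every prime $p$,

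$$\min\{\lceil p^\alpha\rceil/\sqrt n,\ 1/p\}\le2n^{-\zeta}.$$

By Bertrand's postulate, there is a prime in $[n^\zeta,2n^\zeta]$. For this prime the minimum is at least $n^{-\zeta}/2$. Since $\zeta\le1/2$, Lemmas B.4 and B.5 give

$$c\,n^{-\zeta}\le r(n)\le C\sqrt{\log n}\;n^{-\zeta}.$$

Theorem 5.2 now yields part (a), with $\theta=(1+\zeta)/2$.

For part (b), Lemma B.4 gives $r(n)\ge c$, so $\mathrm{err}^\infty(n)\ge c'n^{-1/2}$ by Theorem 5.2. Local training attains this rate. ∎
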